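# Convergence of Online Diffusion Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-DSBM algorithm computes a Schrödinger Bridge with one network, which generates its own training pairs and takes a single gradient step on them. Existing guarantees concern idealised iterations on path measures and do not apply to these parameter updates. We prove that the stochastic gradient algorithm itself converges, at every noise level, if the data are blended in from noise during the first half of training. The result holds with one pair per direction per step, for a dense class of marginals on $\mathbb R^d$ and for all smooth positive densities on the torus. After $O(n)$ steps, the Kullback–Leibler error is at most $n^{-1/2}\log n$ for kernel models and wide two-layer networks. For spectral features on the torus it is at most $n^{-1+\delta}$. The proof rests on a symmetry of bidirectional training: near the bridge, the stop-gradient update is to first order the gradient of a positive quadratic form. We also analyse the original initialisation by pretraining. It succeeds for kernel models on the torus at large noise, but at small noise it can fail even for a linear model containing the exact bridge.

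## 1 Introduction

The Schrödinger Bridge (SB) is the dynamic form of entropic optimal transport and a standard tool for translating between unpaired datasets. Iterative Markovian Fitting (IMF) computes it by solving a sequence of regression problems (Shi et al., 2023; Peluchetti, 2023). De Bortoli et al. (2024) replaced this sequence by a single online loop, called α-DSBM. At each step, one network simulates forward and backward trajectories and takes a gradient step on the pairs it has just produced.

Their convergence theorem concerns α-IMF, a non-parametric scheme. There the gradient is taken in a metric chosen so that each update is an exact mixture of path measures. This preserves both marginals and decreases the Kullback–Leibler (KL) divergence to the SB. A gradient step on network parameters need not do either, and the loss being descended changes at every step. This leaves open whether α-DSBM computes the SB.

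In this paper we analyse the parametric algorithm, including its sampling noise and approximation error. In Section 3, we show that the mean update has a symmetric, positive linearisation at the SB, and deduce that the algorithm can follow a slowly moving bridge. In Section 4, we use this to prove global convergence. Training starts with both marginals equal to noise, where a network with zero output is exact, and the proportion of real data then increases linearly. Neither the schedule nor the stepsize depends on the data. We also study what happens without this warm-up.

**Notation.** The state space $\mathsf X$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Accordingly, $\gamma$ is the standard Gaussian or the uniform distribution. We fix $\varepsilon>0$. The measure $\mathbb Q$ is the law of $\sqrt\varepsilon$ times a Brownian motion started from Lebesgue measure, and $q_t$ is its transition density. The reciprocal projection $\mathrm{proj}_{\mathcal R}$ keeps the endpoints of a path and redraws its interior from the bridge of $\mathbb Q$. We write $\mathbb E^\star$ for expectation under the SB and $\|\cdot\|_2$ for the corresponding $L^2$ norm. Constants $c,C$ may change between lines.

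## 2 Schrödinger Bridge and α-DSBM

**Schrödinger Bridge.** Throughout, the marginals $\pi_0,\pi_1$ have finite entropy and finite fourth moments. The SB $\mathbb P^\star$ minimises $\mathrm{KL}(\cdot|\mathbb Q)$ among path measures with these marginals. It is the unique such measure with a density of the form $\varphi_0(X_0)\varphi_1(X_1)$ (Léonard, 2014, Theorem 2.12). In particular, it is Markov and has the bridges of $\mathbb Q$.

Let $s=1$ denote the forward direction and $s=0$ the backward one, with $X^1_t=X_t$ and $X^0_t=X_{1-t}$. A *field* is a measurable map $v(s,t,x)\in\mathbb R^d$. It defines two path measures $\mathbb P_v^s$ through
$$dX^s_t=v(s,t,X^s_t)\,dt+\sqrt\varepsilon\,dW^s_t,\qquad X^s_0\sim\pi_{1-s}.$$
The drift of the bridge ending at $y$ is $b_t(x,y)=\varepsilon\nabla_x\log q_{1-t}(x,y)$, which equals $(y-x)/(1-t)$ in $\mathbb R^d$. The SB has the field $v^\star(s,t,x)=\mathbb E^\star[b_t(X_t^s,X_1^s)\mid X_t^s=x]$. We use the norms
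$$\|u\|^2=\frac1\varepsilon\sum_s\mathbb E^\star\!\int_0^1|u(s,t,X_t^s)|^2dt,\qquad \|u\|_\infty=\varepsilon^{-1/2}\sup|u|.$$
For a model $v_\theta$ with $v_\theta-v^\star$ bounded, Girsanov's theorem gives
$$\mathrm{Err}(\theta):=\sum_s\mathrm{KL}(\mathbb P^\star|\mathbb P^s_{v_\theta})=\tfrac12\|v_\theta-v^\star\|^2 .$$

**The online algorithm.** We allow the marginals to depend on $\lambda\in[0,1]$, with $\pi_i^1=\pi_i$ and uniformly bounded fourth moments. Objects associated with $(\pi_0^\lambda,\pi_1^\lambda)$ carry a subscript $\lambda$.

> **Algorithm 1 (α-DSBM).** For $k=0,\dots,2n-1$, using the marginals at $\lambda_k=\min(1,k/n)$:
>
> 1. For each direction $s$, simulate one path from $\mathbb P^{1-s}_{v_{\theta_k}}$ and keep its endpoints.
> 2. Draw $t_s\sim\mathrm{Unif}[0,1]$ and draw $X^s_{t_s}$ from the bridge between those endpoints.
> 3. Holding the samples fixed, obtain $\theta_{k+1}$ by one gradient step of size $\alpha$ on
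> $$\frac1{2\varepsilon}\sum_s\big|v_\theta(s,t_s,X^s_{t_s})-b_{t_s}(X^s_{t_s},X^s_1)\big|^2 .$$

With constant marginals, this is the finetuning loop of De Bortoli et al. (2024, Algorithm 1), with plain gradient steps and exact simulation from the current parameters. They initialise it by *pretraining*, which uses the same loss on independent pairs.

We write $\overline{\mathrm{Err}}=n^{-1}\sum_{k=n}^{2n-1}\mathrm{Err}(\theta_k)$. By convexity, this also bounds the error of the averaged field.

**Warm-up.** The *warm-up* is the choice
$$\pi_i^\lambda=(1-\lambda)\gamma+\lambda\pi_i .$$
It replaces each data point by noise with probability $1-\lambda$. The initial field $v_0^\star$ is zero on the torus. In $\mathbb R^d$, the measure $\mathbb P_0^\star$ is Gaussian with endpoint correlation $\rho\in(0,1)$, where $1-\rho^2=\varepsilon\rho$. Its field is
$$v_0^\star(s,t,x)=\frac{\dot\sigma(t)-\varepsilon}{2\sigma(t)}\,x,\qquad \sigma(t)=1+(2\rho+\varepsilon-2)t(1-t).$$

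**Definition (Admissible marginals).** The pair $(\pi_0,\pi_1)$ is *admissible* if the densities $d\pi_i/d\gamma$ are smooth and positive. In $\mathbb R^d$ we also require that both differ from the same positive constant by a Schwartz function.

For example, take any two distributions of bounded support in $\mathbb R^d$. Blur them by a Gaussian of arbitrarily small variance, and mix both with the same arbitrarily small fraction of $\gamma$. The resulting pair is admissible.

## 3 The update near the Schrödinger Bridge

### 3.1 A hidden quadratic objective

For a field $v$ and a bounded field $\phi$, let
$$\mathcal G(v)[\phi]=\frac1\varepsilon\sum_s\int_0^1\mathbb E_{\mathrm{proj}_{\mathcal R}(\mathbb P_v^{1-s})}\Big[\phi(s,t,X^s_t)\cdot\big(v(s,t,X_t^s)-b_t(X_t^s,X_1^s)\big)\Big]dt .$$
The mean gradient in Algorithm 1 is the linear form $\zeta\mapsto\mathcal G(v_\theta)[Dv_\theta\,\zeta]$, where $D$ denotes the derivative in $\theta$.

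Under $\mathbb P^\star$, put
$$M_s(u)=\varepsilon^{-1/2}\int_0^1u(s,t,X_t^s)\cdot dW_t^s,\qquad \mathsf R=\mathbb E^\star[\,\cdot\mid X_0,X_1].$$
Define the symmetric bilinear form
$$\mathcal H(u,\phi)=\langle u,\phi\rangle-\sum_s\mathbb E^\star\big[\mathsf RM_s(\phi)\;\mathsf RM_{1-s}(u)\big].$$
By the Itô isometry, $|\mathcal H(u,\phi)|\le2\|u\|\|\phi\|$.

**Theorem 1 (Structure of the mean update).** Let $u,\phi$ be bounded fields.

1. If $\|u\|_\infty\le1/2$, then
$$\big|\mathcal G(v^\star+u)[\phi]-\mathcal H(u,\phi)\big|\le4\|u\|_\infty\|u\|\|\phi\|.$$
2. For all marginals, $\mathcal H(u,u)>0$ whenever $\|u\|>0$.
3. On the torus, $\mathcal H(u,u)\ge\kappa\|u\|^2$ for all marginals, with $\kappa=\frac1{13}(\min q_{1/2}/\max q_{1/2})^2$. For admissible marginals in $\mathbb R^d$, the same inequality holds with some $\kappa>0$, uniformly along the warm-up.

Both directions are needed. If the forward model is trained on its own samples, the same calculation gives the form $\|M_1(u)-\mathsf RM_1(u)\|_2^2$. This vanishes when $u=\varepsilon\nabla_x\mathbb E^\star[F(X_1)\mid X_t=x]$, so such errors meet no restoring force at first order. This agrees with the error accumulation found for Gaussians by De Bortoli et al. (2024).

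### 3.2 Following a moving bridge

The next result is non-asymptotic and does not fix an architecture. Parameters lie in a Hilbert space. Suppose there are points $\theta^\star_\lambda$ and constants $\kappa,r\in(0,1]$, $B\ge1$ and $V,\xi,\eta\ge0$ such that the following hold. Here $\lambda,\lambda'$ and $|\Delta|\le r$ are arbitrary, $\theta=\theta^\star_\lambda+\Delta$, and $u=v_\theta-v^\star_\lambda$.

- **(A1) Boundedness.** $\|u\|_\infty\le\kappa/32$, and $\|Dv_\theta\zeta\|_\infty\le B|\zeta|$ for all $\zeta$.
- **(A2) Coercivity.** $\mathcal H_\lambda(u,u)\ge\kappa\|u\|_\lambda^2$.
- **(A3) Approximate linearity.** $\|Dv_\theta\Delta-u\|_\lambda\le\kappa\|u\|_\lambda/8+\xi$.
- **(A4) Regular motion.** $|\theta^\star_{\lambda'}-\theta^\star_\lambda|\le V|\lambda'-\lambda|$ and
$$|\langle\theta^\star_{\lambda'}-\theta^\star_\lambda,\Delta\rangle|\le|\lambda'-\lambda|\,(V\|u\|_\lambda+\eta).$$

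**Proposition 2 (Tracking).** Assume (A1)–(A4), $n\ge2$, $\alpha\in[1/n,1]$ and $|\theta_0-\theta_0^\star|\le r/2$. Put
$$\mathcal E=\alpha^2nB^2\log n+\frac{\alpha n\xi^2}\kappa+\frac{V^2}{\alpha n\kappa}+\eta .$$
There is an event $\mathsf A$ of probability at least $1-C\mathcal E/r^2$ on which $|\theta_k-\theta^\star_{\lambda_k}|\le r$ for all $k$, and
$$\mathbb E\big[1_{\mathsf A}\overline{\mathrm{Err}}\big]\le\frac{|\theta_0-\theta_0^\star|^2+C\mathcal E}{\alpha n\kappa}.\tag{1}$$
If also $\|u\|^2\ge\mu|\Delta|^2-\xi^2$ at $\lambda=1$ for some $\mu\in(0,1]$, then
$$\mathbb E\big[1_{\mathsf A}\mathrm{Err}(\theta_{2n})\big]\le CB^2\Big(e^{-\alpha n\kappa\mu/2}+\frac{\alpha B^2\log n+\xi^2/\kappa}{\kappa\mu}\Big).\tag{2}$$
The constant $C$ depends only on $d$, $\varepsilon$ and the bound on the fourth moments.

## 4 Convergence of α-DSBM

### 4.1 Global convergence with a warm-up

**Models.** The input of the model is $z=(s,t,\iota(x))\in\mathbb R^D$. We take $\iota(x)=(\cos x,\sin x)$ on the torus and $\iota(x)=\operatorname{asinh}x$ in $\mathbb R^d$, coordinatewise. Let $\mathcal S$ be the space of fields that are restrictions of Schwartz functions of $z$. We consider three models.

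- A *kernel model* is $v_\theta=v_0^\star+\Phi\theta$, initialised at $\theta=0$. Here $\Phi$ is a bounded linear map from a Hilbert space to bounded continuous fields, and its range contains $\mathcal S$. Any Matérn kernel in $z$ is an example.
- The *two-layer network* of width $m$ is
$$v_\theta=v^\star_0+\frac1{(1+|z|^2)\sqrt m}\sum_{j=1}^ma_j\cos(w_j\cdot z+c_j).$$
All of $a_j\in\mathbb R^d$, $w_j$ and $c_j$ are trained, and both directions share them. Initially $a_j=0$, the $w_j$ have density $p(w)\propto(1+|w|^2)^{-D}$, and the $c_j$ are uniform on $[0,2\pi]$, all independently.
- On the torus, the *spectral model* of degree $N$ consists of fields that are polynomials in $t$ and trigonometric polynomials in $x$, of degree at most $N$ in each variable. It is parameterised in the orthonormal Legendre–Fourier basis and initialised at zero.

**Theorem 3 (Global convergence).** Let $(\pi_0,\pi_1)$ be admissible and let $\varepsilon>0$ be arbitrary. Run Algorithm 1 with the warm-up.

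1. Use a kernel model or a two-layer network of width $m\ge n$, with $\alpha=1/(\sqrt n\log n)$. Then, with probability tending to one,
$$\overline{\mathrm{Err}}\le n^{-1/2}\log n .$$
Moreover, $\max_{n\le k\le2n}\|v_{\theta_k}-v^\star\|_\infty\to0$ in probability.
2. On the torus, fix $\delta\in(0,1)$. Use the spectral model with $N=\lceil n^{\delta/(4d+10)}\rceil$ and $\alpha=N^{d+3}/n$. Then, with probability tending to one,
$$\mathrm{Err}(\theta_{2n})\le n^{-1+\delta}.$$

The exponents do not depend on the dimension. The second is essentially optimal. Indeed, $\mathrm{Err}$ dominates the KL error in estimating $\pi_1$ from at most $2n$ samples, which is of order $1/n$ already in regular one-parameter families.

### 4.2 The algorithm without warm-up

**Theorem 4 (Constant marginals).**

1. *Local convergence for smooth architectures.* Let the marginals be arbitrary and let $\theta$ be finite-dimensional, with $v_{\theta^\star}=v^\star$. Suppose that the first two derivatives of $v_\theta$ in $\theta$ are bounded uniformly in $(s,t,x)$ near $\theta^\star$, and that $\|Dv_{\theta^\star}\zeta\|>0$ for $\zeta\ne0$. Take $\alpha=(\log n)^2/n$. Then for every $\theta_0$ in a neighbourhood of $\theta^\star$,
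$$\mathrm{Err}(\theta_{2n})=O_P\big((\log n)^3/n\big).$$
2. *Pretraining suffices at large noise.* Fix admissible marginals and a kernel model on the torus, and take $\alpha=1/(\sqrt n\log n)$. For every sufficiently large $\varepsilon$, running $n$ pretraining steps and then Algorithm 1 gives $\overline{\mathrm{Err}}=O_P(n^{-1/2}\log n)$.

At small noise, pretraining can end outside the basin of attraction.

**Proposition 5 (Pretraining can lead to failure).** Let $\pi_0=\pi_1=\gamma$ on $\mathbb R^{202}$. For every sufficiently small $\varepsilon$ there is a bounded field $\phi$, with $\|\phi\|>0$, for which the model $v_\theta=v^\star+\theta\phi$ behaves as follows. The exact minimiser of the pretraining loss exceeds $1$. Started there, the mean dynamics $\dot\theta=-\mathcal G(v_\theta)[\phi]$ stays above $1$ forever. Hence $\mathrm{Err}\ge\|\phi\|^2/2$ at all times.

This model contains the SB, has a convex regression loss, and satisfies the assumptions of Theorem 4(1).

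## 5 Related work

**Iterations on path measures.** Convergence of IMF is due to Shi et al. (2023) and Peluchetti (2023), and that of α-IMF to De Bortoli et al. (2024). The latter also show that a parametric step is a descent direction for the loss with frozen samples. Peluchetti (2024) introduced a closely related online bidirectional algorithm.

Gentiloni Silveri et al. (2025) prove exponential convergence of exact IMF for large horizons and weakly log-concave marginals. Kholkin et al. (2024) identify bidirectional IMF with a combination of IMF and Sinkhorn steps. They prove convergence for bounded supports and in Gaussian cases. The rate of Koshizuka et al. (2026) for a trust-region scheme also assumes exact steps. To our knowledge, Theorems 3 and 4 are the first convergence guarantees for the parameter updates of α-DSBM.

**Other estimators.** Genevay et al. (2016) analyse kernel stochastic gradient ascent on the entropic dual. Belomestny et al. (2026) estimate Schrödinger potentials by empirical risk minimisation. Both optimise a fixed objective rather than train on self-generated pairs.

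**Techniques.** Theorem 1 and Proposition 5 were guided by the contrast between on-policy and off-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997; Baird, 1995). Shen et al. (2026) study stop-gradient training for flow maps. The warm-up is a continuation method, as in curriculum learning (Bengio et al., 2009). Assumption (A3) is a form of the tangential cone condition of Hanke et al. (1995). Our treatment of wide networks uses random Fourier features (Rahimi and Recht, 2007) and lazy training (Chizat et al., 2019). The comparison of measures in Appendix C follows Holley and Stroock (1987).

## 6 Discussion

One gradient step per self-generated batch suffices to learn the SB, and the batch size need not grow. Bidirectional training makes the bridge locally attracting, and the warm-up keeps the iterates in its basin.

The analysis has limitations. The number of steps needed before the rates apply depends on the data, and we do not claim that it is polynomial in $d$ or $1/\varepsilon$. The network in Theorem 3 stays in the lazy regime. We assume exact SDE simulation and do not treat Adam. Finally, Proposition 5 uses a small model, so it remains open whether wide networks need the warm-up at small noise.

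## References

- Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Belomestny, Naumov, Puchkin and Suchkov (2026). Schrödinger bridge problem via empirical risk minimization. arXiv:2602.08374.
- Bengio, Louradour, Collobert and Weston (2009). Curriculum learning. *ICML*.
- Chizat, Oyallon and Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- De Bortoli, Korshunova, Mnih and Doucet (2024). Schrödinger bridge flow for unpaired data translation. *NeurIPS*.
- Genevay, Cuturi, Peyré and Bach (2016). Stochastic optimization for large-scale optimal transport. *NeurIPS*.
- Gentiloni Silveri, Conforti and Durmus (2025). Exponential convergence guarantees for iterative Markovian fitting. *NeurIPS*.
- Hairer and Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
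- Hanke, Neubauer and Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72.
- Holley and Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Kholkin et al. (2024). Diffusion & adversarial Schrödinger bridges via iterative proportional Markovian fitting. arXiv:2410.02601.
- Koshizuka, Blessing, Zimmer, Pokutta and Richter (2026). A trust region approach for learning Schrödinger bridges. arXiv:2611.11649.
- Léonard (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *DCDS-A* 34.
- Peluchetti (2023). Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR* 24.
- Peluchetti (2024). BM²: coupled Schrödinger bridge matching. arXiv:2409.09376.
- Rahimi and Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
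- Shen, Goldstein, Wang, Puli and Ranganath (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
- Shi, De Bortoli, Campbell and Doucet (2023). Diffusion Schrödinger bridge matching. *NeurIPS*.
- Trèves (1967). *Topological Vector Spaces, Distributions and Kernels*. Academic Press.
- Tsitsiklis and Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE TAC* 42.

## A Appendix organisation

Appendix B establishes the regularity of the bridges along the warm-up. Appendices C and D prove Theorem 1 and Proposition 2. Appendix E deduces Theorems 3 and 4, and Appendix F proves Proposition 5.

## B Regularity along the warm-up

**Lemma 6.** For admissible marginals, $d\mathbb P_\lambda^\star/d\mathbb P_0^\star=e^{f(X_0)+g(X_1)}$ with $f,g$ bounded uniformly in $\lambda$. The quotients $(v^\star_\lambda-v^\star_{\lambda'})/(\lambda-\lambda')$ form a bounded subset of $\mathcal S$.

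*Proof.* Let $U_i=\log(d\pi_i^\lambda/d\gamma)$, $T_th(x)=\mathbb E_0^\star[h(X_1)\mid X_t=x]$ and $T=T_0$. The marginal constraints read
$$f=U_0-\log Te^g,\qquad g=U_1-\log Te^f.\tag{3}$$
We normalise $f(0)=0$. Define the Markov kernel $P_gh=T(e^gh)/Te^g$, and let $\delta$ denote the difference quotient between $\lambda$ and $\lambda'$. Then
$$\delta f+P\,\delta g=\delta U_0,\qquad \delta g+P'\delta f=\delta U_1.\tag{4}$$
Here $P$ is the average of $P_g$ over the segment joining the two values of $g$, and $P'$ is defined likewise from $f$. All bounds below are uniform in $\lambda,\lambda'$.

*The torus.* The kernel of $T$ is smooth and positive, so (3) bounds $f,g$ in every $C^k$. By (4), $(I-PP')\delta f$ is bounded. Doeblin's condition and $\delta f(0)=0$ then bound $\delta f$, and hence $\delta g$. Applying (4) again bounds their derivatives. The forward field is $\varepsilon\nabla\log T_te^g$ and the backward one is analogous, so the claim follows.

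We now work in $\mathbb R^d$, where $Th(x)=\int h(\rho x+\sqrt{1-\rho^2}\,y)\,\gamma(dy)$.

*Step 1: Lipschitz bounds.* We have $\mathrm{Lip}(\log Te^g)\le\rho\,\mathrm{Lip}(g)$. If $U_0,U_1$ are $L$-Lipschitz, the maps in (3) therefore preserve $L/(1-\rho)$-Lipschitz functions. The Schauder–Tychonoff theorem, in the locally uniform topology, solves (3) in this class up to an additive constant. That constant vanishes because both marginals have mass one. The resulting measure has product form, so it is the SB.

Each kernel above sends $x$ to the law of $\rho x+\zeta$, where the density of $\zeta$ lies between $ce^{-C|\zeta|^2}$ and $Ce^{-c|\zeta|^2}$. Differentiating the Gaussian kernel in (3) shows that all derivatives of $f,g$ of positive order are bounded.

*Step 2: decay of derivatives.* Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Write $h\in\mathcal O(\beta)$ if $|h|\le C_a\langle x\rangle^{\beta+a}$ for every $a>0$. The weight $\omega(x)=(R^2+|x|^2)^{\beta/2}$ satisfies
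$$\omega(\rho x+\zeta)\le\max(1,\rho^\beta)(1+|\zeta|/R)^{|\beta|}\,\omega(x).$$
Thus our kernels preserve $\mathcal O(\beta)$. If $k\ge1$, $a\in(0,1)$, $\beta=a-k$ and $R$ is large, then $\rho^k$ times any of these kernels is a strict contraction for the norm $\sup|h|/\omega$. Summing a Neumann series gives, for bounded $F,G$ and any two such kernels $P,P'$,
$$F+\rho^kPG,\ \ G+\rho^kP'F\in\mathcal O(-k)\quad\Longrightarrow\quad F,G\in\mathcal O(-k).\tag{5}$$
The constants do not depend on the initial bounds for $F,G$.

We have the differentiation rules
$$\partial_i\log Te^g=\rho P_g\partial_ig,\qquad \partial_iP_gh=\rho\big[P_g\partial_ih+P_g(h\,\partial_ig)-P_gh\,P_g\partial_ig\big].\tag{6}$$
For $|j|=k$, they express $\partial^jf+\rho^kP_g\partial^jg$ through $\partial^jU_0$ and products of lower derivatives of $g$ of total order $k$. Induction using (5) gives $\partial^jf,\partial^jg\in\mathcal O(-|j|)$ for $|j|\ge1$.

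In particular, $\log Te^g(x)=g(\rho x)+O(\langle x\rangle^{-1/2})$, and similarly for $f$. Since $U_0$ and $U_1$ tend rapidly to the same constant, (3) gives
$$f(x)-f(\rho^2x)=O(\langle x\rangle^{-1/2}).$$
Summing along $x,\rho^2x,\dots$ until the unit ball is reached shows that $f$ is bounded. So is $g$.

*Step 3: dependence on $\lambda$.* For $a\in(0,1)$, the kernel $K=PP'$ satisfies $K\langle\cdot\rangle^a\le c_a\langle\cdot\rangle^a+C$ with $c_a<1$. It is also uniformly minorised on each ball. Harris' theorem (Hairer and Mattingly, 2011) then gives an invariant law $\nu$ with
$$|K^lh-\nu(h)|\le Ce^{-cl}\langle x\rangle^a\sup|h|.$$
Apply this to $h=(I-K)\delta f$, which is uniformly bounded by (4) and satisfies $\nu(h)=0$. Summing over $l$ and using $\delta f(0)=0$ gives $\delta f\in\mathcal O(0)$, and hence $\delta g\in\mathcal O(0)$. Differentiating (4) by (6) and applying (5) inductively gives $\partial^j\delta f,\partial^j\delta g\in\mathcal O(-|j|)$.

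*Step 4: the fields.* In the forward direction, $v^\star_\lambda-v_0^\star=\varepsilon\nabla\psi$ with $\psi=\log T_te^g$. The kernel $T_t$ is Gaussian with bounded variance and mean $\rho_tx$, where $\rho_t$ is bounded above and away from zero. The analogue of (6) gives $\partial^j\psi,\partial^j\delta\psi\in\mathcal O(-|j|)$, uniformly in $t$. The equation
$$\partial_t\psi=-v_0^\star\cdot\nabla\psi-\tfrac\varepsilon2\big(\Delta\psi+|\nabla\psi|^2\big)$$
extends these bounds to all time derivatives.

Differentiation in $\operatorname{asinh}x_i$ is the operator $\langle x_i\rangle\partial_i$. Hence every derivative of $\nabla\delta\psi$ in $(t,\iota(x))$ is $O(\langle x\rangle^{-1/2})$, which decays exponentially in $|\iota(x)|$. Seeley's extension theorem in $t$ gives boundedness in $\mathcal S$. The backward direction is symmetric. ∎

## C Proof of Theorem 1

In $\mathbb R^d$, we have $b_t(X_t,X_1)=X_1-X_0-\sqrt{\varepsilon t/(1-t)}\,Y$ with $Y$ standard Gaussian. On the torus, $b_t$ is a conditional expectation of this expression for the lifted bridge, whose displacement has uniformly bounded moments. By Jensen's inequality, in either direction,
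$$\|b_t(X_t^s,X_1^s)\|_{L^4(\mathbb P^\star)}+\|v^\star(s,t,X_t^s)\|_{L^4(\mathbb P^\star)}\le C(1-t)^{-1/2}.\tag{7}$$
This justifies the integrals below.

**Part 1.** Let $v=v^\star+u$. By Girsanov's theorem, $\mathbb P^s_v=Z_s\mathbb P^\star$, where $Z_s$ is the stochastic exponential associated with $M_s(u)$. The Itô isometry, applied to its integral equation, gives
$$\|Z_s-1-M_s(u)\|_2\le\|u\|_\infty\|Z_s-1\|_2,\qquad\text{hence}\qquad\|Z_s-1\|_2\le2\|M_s(u)\|_2.\tag{8}$$
Since $\mathbb P^\star$ has the bridges of $\mathbb Q$, we have $\mathrm{proj}_{\mathcal R}(\mathbb P_v^s)=(\mathsf RZ_s)\mathbb P^\star$.

Conditionally on the endpoints, $dX^s_t-b_t\,dt$ is the increment of a scaled Brownian motion. Therefore $\mathsf RM_s(\phi)=\mathsf R\big[\varepsilon^{-1}\int\phi\cdot(b_t-v^\star)\,dt\big]$, with the integrand evaluated along $X^s$. Put $I_s=\varepsilon^{-1}\int(\phi\cdot u)(s,t,X_t^s)\,dt$. Then
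$$\mathcal G(v)[\phi]=\sum_s\mathbb E^\star\big[(\mathsf RZ_{1-s})(I_s-M_s(\phi))\big].$$
Subtracting $\mathcal H(u,\phi)$ leaves
$$\sum_s\mathbb E^\star\big[I_s\,\mathsf R(Z_{1-s}-1)\big]-\sum_s\mathbb E^\star\big[M_s(\phi)\,\mathsf R\big(Z_{1-s}-1-M_{1-s}(u)\big)\big].$$
We have $\|I_s\|_2\le\|u\|_\infty\|M_s(\phi)\|_2$. By (8) and Cauchy–Schwarz, each sum is at most $2\|u\|_\infty\|u\|\|\phi\|$ in absolute value.

**Part 2.** Write $M_s=M_s(u)$ and $h_s=\mathsf RM_s$. By orthogonality,
$$\mathcal H(u,u)=\|M_1-h_1\|_2^2+\|M_0-h_0\|_2^2+\|h_1-h_0\|_2^2=:\mathfrak d^2.\tag{9}$$
The martingale property gives
$$\mathbb E^\star[h_1\mid X_0]=0,\qquad\mathbb E^\star[h_0\mid X_1]=0.\tag{10}$$
Splitting the stochastic integral at time $1/2$ and using the Markov property gives functions $A_0,A_1$, depending on $s$, with
$$\mathbb E^\star[M_s\mid X_0,X_{1/2},X_1]=A_0(X_0,X_{1/2})+A_1(X_{1/2},X_1).\tag{11}$$

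Suppose $\mathfrak d=0$, so that $M_0=M_1=h(X_0,X_1)$. The law of $(X_0,X_{1/2},X_1)$ is equivalent to $\pi_0\otimes\mathrm{Leb}\otimes\pi_1$. Fixing a typical midpoint in (11) gives $h=F_0(X_0)+F_1(X_1)$ almost surely.

Truncate $F_0$ and $F_1$ to $[-l,l]$. The truncated sum is bounded by $|h|$ in absolute value, and is orthogonal to $h$ by (10). Letting $l\to\infty$ gives $h=0$. Hence $\|u\|=0$.

**Part 3.** Consider the following two properties of the law of $(X_0,X_{1/2},X_1)$. Here $h=h(X_0,X_1)$, $F_i=F_i(X_i)$, and $A_0,A_1$ have the form in (11), all square integrable:
$$\inf_{F_0,F_1}\|h-F_0-F_1\|_2^2\le\Lambda\inf_{A_0,A_1}\|h-A_0-A_1\|_2^2,\qquad \mathrm{Var}(F_i)\le\Lambda\|F_0+F_1\|_2^2.\tag{12}$$
The second property makes the space of sums $F_0+F_1$ closed.

We first show that (12) implies the claim with $\kappa=1/(13\Lambda)$, where $\Lambda\ge1$. By (9), (11) and (12), there are $F_0,F_1$ with $\|h_1-F_0-F_1\|_2\le\sqrt\Lambda\,\mathfrak d$. By (10),
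$$\|h_1\|_2^2=\mathbb E^\star[h_1(h_1-F_0-F_1)]+\mathrm{Cov}(h_1-h_0,F_1)\le2\sqrt\Lambda\,\mathfrak d\,\|h_1\|_2+\Lambda\mathfrak d^2 .$$
Thus $\|h_1\|_2^2\le6\Lambda\mathfrak d^2$, and likewise for $h_0$. It follows that $\|u\|^2\le\|h_0\|_2^2+\|h_1\|_2^2+\mathfrak d^2\le13\Lambda\mathfrak d^2$.

It remains to verify (12). Multiplying the law by a density with $\sup/\inf\le K$ multiplies $\Lambda$ by at most $K$. A product measure satisfies (12) with $\Lambda=1$, by Fubini's theorem and independence. On the torus, the density is
$$\varphi_0(x_0)\,q_{1/2}(x_0,x)\,q_{1/2}(x,x_1)\,\varphi_1(x_1),$$
so comparison with a product measure gives the stated constant.

In $\mathbb R^d$, Lemma 6 reduces the problem to the Gaussian measure $\mathbb P_0^\star$. We use Gebelein's inequality: if two standard Gaussian vectors are jointly Gaussian with cross-covariance $\varrho I$, any functions of them have correlation at most $|\varrho|$. This gives the second property in (12) with constant $1/(1-\rho^2)$.

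For the first property, we may assume $\mathbb E_0^\star[h|X_0]=\mathbb E_0^\star[h|X_1]=0$. The endpoints are independent given $X_{1/2}$. Hence the projection of $h$ onto the sums $A_0+A_1$ has squared norm at most
$$\|\mathbb E_0^\star[h\mid X_0,X_{1/2}]\|_2^2+\|\mathbb E_0^\star[h\mid X_{1/2},X_1]\|_2^2 .$$
Given one endpoint, the other has variance $\varepsilon\rho$ per coordinate. Its conditional squared correlation with the midpoint is therefore $\varepsilon\rho/(\varepsilon\rho+\varepsilon)$. By Gebelein's inequality, the display is at most $\frac{2\rho}{1+\rho}\|h\|_2^2$. So (12) holds with $\Lambda=(1+\rho)/(1-\rho)$. ∎

## D Proof of Proposition 2

The regression target has infinite variance because of times near $1$. We therefore analyse the algorithm that omits a term whenever $t_s>1-n^{-4}$. It agrees with Algorithm 1 except with probability $4n^{-3}\le C\mathcal E$.

Let $G_k$ be its gradient, and write $\mathbb E_k$ for conditional expectation given the past. Put
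$$\Delta_k=\theta_k-\theta^\star_{\lambda_k},\qquad u_k=v_{\theta_k}-v^\star_{\lambda_k},\qquad\tau=\min\{k:|\Delta_k|>r\}.$$
Norms at step $k$ are taken at $\lambda_k$. Fix $k<\tau$.

**Noise.** By (8), the training distributions have densities with respect to the SB of $L^2$ norm at most $2$. By (7) and (A1), a gradient term at time $t$ has second moment at most $CB^2/(1-t)$. Hence $\mathbb E_k|G_k|^2\le CB^2\log n$, and the omission changes the mean gradient by at most $CBn^{-2}$.

**Mean.** Put $\phi=Dv_{\theta_k}\Delta_k$. Theorem 1(1) and (A1)–(A3) give
$$\begin{aligned}\mathcal G(v_{\theta_k})[\phi]&\ge\kappa\|u_k\|^2-2\|u_k\|\|\phi-u_k\|-\tfrac\kappa8\|u_k\|\|\phi\|\\&\ge\tfrac{39}{64}\kappa\|u_k\|^2-\tfrac{17}8\xi\|u_k\|\ \ge\ \tfrac\kappa2\|u_k\|^2-11\xi^2/\kappa .\end{aligned}$$

**Recursion.** We have $\Delta_{k+1}=\Delta_k-\alpha G_k-d_k$, where $d_k=\theta^\star_{\lambda_{k+1}}-\theta^\star_{\lambda_k}$ vanishes for $k\ge n$. By (A4), $|d_k|\le V/n$ and
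$$2|\langle d_k,\Delta_k\rangle|\le\frac{\alpha\kappa}2\|u_k\|^2+\frac{2V^2}{\alpha\kappa n^2}+\frac{2\eta}n .$$
Expanding the square yields
$$|\Delta_{k+1}|^2\le|\Delta_k|^2-\frac{\alpha\kappa}2\|u_k\|^2+N_k+Y_k.\tag{13}$$
Here $N_k=-2\alpha\langle\Delta_k,G_k-\mathbb E_kG_k\rangle$ is a martingale increment with $\mathbb E_kN_k^2\le Cr^2\alpha^2B^2\log n$. The remainder $Y_k\ge0$ satisfies
$$\mathbb E_kY_k\le C\Big(\alpha^2B^2\log n+\frac{\alpha\xi^2}\kappa\Big)+1_{k<n}\Big(\frac{2\eta}n+\frac{4V^2}{\alpha\kappa n^2}\Big).$$

**Conclusion.** Stop all sums at $\tau$. If $\tau\le2n$, then either $\sum Y_k\ge r^2/4$ or some partial sum of the $N_k$ exceeds $r^2/2$. By the inequalities of Markov and Doob, this has probability at most $C\mathcal E/r^2$.

Let $\mathsf A$ be the event that $\tau>2n$ and no term is omitted. Summing (13) and taking expectations gives (1).

Under the additional assumption, put $e_k=\mathbb E[1_{\tau>k}|\Delta_k|^2]$. For $k\ge n$, (13) gives
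$$e_{k+1}\le(1-\alpha\kappa\mu/2)\,e_k+C(\alpha^2B^2\log n+\alpha\xi^2/\kappa).$$
Iterate from $e_n\le1$. Since (A1) and (A3) give $\|u\|^2\le C(B^2|\Delta|^2+\xi^2)$, we obtain (2). ∎

## E Proofs of Theorems 3 and 4

For admissible marginals, Theorem 1(3) provides (A2). By Lemma 6, the norms $\|\cdot\|_\lambda$ are uniformly equivalent. Adjoints are taken with respect to $\|\cdot\|_0$.

**Theorem 3(1), kernel models.** Let $\Phi^\dagger:\mathcal S\to(\ker\Phi)^\perp$ send a field to its preimage of least norm. It is continuous by the closed graph theorem.

The space $\mathcal S$ is nuclear, being a quotient of a Schwartz space. Every continuous linear map from a nuclear space to a Banach space can be written as $\sum_i\ell_i(\cdot)\vartheta_i$, with $(\ell_i)$ equicontinuous and $\sum_i|\vartheta_i|<\infty$ (Trèves, 1967, Chapters 47 and 50). By Lemma 6, after rescaling,
$$\theta^\star_\lambda:=\Phi^\dagger(v^\star_\lambda-v_0^\star)=\sum_i\ell_i(\lambda)\vartheta_i,\qquad\sum_i|\vartheta_i|<\infty,\tag{14}$$
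where each $\ell_i$ is $1$-Lipschitz in $\lambda$ and vanishes at $0$.

The range of $\Phi^*$ is dense in $(\ker\Phi)^\perp$. Given $\eta>0$, choose fields $y_i$, finitely many of them nonzero, with $\sum_i|\vartheta_i-\Phi^*y_i|\le\eta$. Then
$$|\langle\theta^\star_{\lambda'}-\theta^\star_\lambda,\Delta\rangle|\le|\lambda'-\lambda|\Big(\|\Phi\Delta\|_0\sum_i\|y_i\|_0+\eta|\Delta|\Big).$$
As $u=\Phi\Delta$, this proves (A4) with some $V=V(\eta)$. Assumptions (A1) and (A3) hold with $\xi=0$ for every sufficiently small $r$.

We have $\theta_0=\theta_0^\star$, $\alpha n=\sqrt n/\log n$ and $\mathcal E=\eta+o(1)$. Apply Proposition 2 and Markov's inequality, let $n\to\infty$, and then let $\eta\to0$. This proves the error bound. Since $r$ can be arbitrarily small, uniform convergence also follows.

**Theorem 3(1), two-layer networks.** On $L^2(p\otimes\mathrm{Unif};\mathbb R^d)$, define
$$\Phi A=(1+|z|^2)^{-1}\,\mathbb E[A(w,c)\cos(w\cdot z+c)].$$
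For a Schwartz function $F$, write $(1+|z|^2)F(z)=\int\hat F(w)e^{iw\cdot z}dw$. Then $F=\Phi A$ with $A=2\,\mathrm{Re}(\hat Fe^{-ic})/p\in L^2$. So $\Phi$ defines a kernel model, and we take $\ell_i,\vartheta_i,y_i$ as above.

Using the initial $(w_j,c_j)$, put $\mathsf SA=(m^{-1/2}A(w_j,c_j))_j$. Let $\Phi_m$ map output weights to the corresponding field $v_\theta-v_0^\star$. Independence gives
$$\mathbb E|\mathsf SA|\le|A|,\qquad\mathbb E\|\Phi_m\mathsf SA-\Phi A\|_0\le C|A|/\sqrt m .$$
Also $\mathbb E\|\Phi_m\mathsf SA-\Phi A\|_\infty\le C|A|$. This last expectation tends to zero, by the law of large numbers in the separable space of continuous fields vanishing at infinity.

Let $\theta^\star_\lambda$ have the initial inner weights and the output weights $\sum_i\ell_i(\lambda)\mathsf S\vartheta_i$. Then $\theta_0^\star=\theta_0$. By summability in (14), these output weights and their Lipschitz constant in $\lambda$ are $O_P(1)$, and
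$$\sup_\lambda\|v_{\theta^\star_\lambda}-v^\star_\lambda\|_0=O_P(m^{-1/2}),\qquad\sup_\lambda\|v_{\theta^\star_\lambda}-v^\star_\lambda\|_\infty=o_P(1).$$

Within distance $1$ of this path, differentiate the network directly. The factor $(1+|z|^2)^{-1}$ absorbs the powers of $z$. In operator norm and uniformly in $z$, the derivative in $a$ is at most $C$. The derivative in $(w,c)$ and the full second derivative are at most $C(1+|a|)/\sqrt m$.

Hence (A1) holds with probability tending to one for every sufficiently small fixed $r$, and (A3) holds with $\xi=O_P(m^{-1/2})$. Moreover, $\|u-\Phi_m\Delta_a\|_0=O_P(m^{-1/2})$ uniformly, where $\Delta_a$ is the output-weight component of $\Delta$.

Finally, $\langle\mathsf S\Phi^*y_i,\Delta_a\rangle=\langle y_i,\Phi_m\Delta_a\rangle_0$. So (A4) holds with $V=O_P(1)$ and with $\eta$ replaced by
$$\sum_i|\mathsf S(\vartheta_i-\Phi^*y_i)|+o_P(1).$$
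The sum has mean at most $\eta$. Since $m\ge n$, we also have $\alpha n\xi^2=o_P(1)$. We conclude as for kernel models, conditionally on the initialisation.

**Theorem 3(2).** Let $\theta^\star_\lambda$ be the coefficients of $v_\lambda^\star$ up to degree $N$. By Lemma 6, the uniform approximation error is $O(N^{-k})$ for every $k$, so (A3) holds with $\xi$ of this order. Summing the squared basis functions gives $B^2\le CN^{d+2}$. Thus (A1) holds with $r=c/B$.

Orthonormality gives $\|u\|_\lambda\ge c|\Delta|-\xi$. This proves (A4) with $V=C$ and $\eta=C\xi$, as well as the additional assumption for (2) with a constant $\mu$. Therefore
$$\mathcal E/r^2=O\big(N^{4d+10}n^{-1}\log n+N^{-1}\big)\to0 .$$
The right-hand side of (2) is $O(N^{3d+7}n^{-1}\log n)=o(n^{-1+\delta})$. Markov's inequality concludes the proof. ∎

**Theorem 4(1).** Put $J=Dv_{\theta^\star}$. Theorem 1(2) and finite dimensionality give $\mathcal H(J\Delta,J\Delta)\ge c|\Delta|^2$. Both $u$ and $Dv_\theta\Delta$ equal $J\Delta+O(|\Delta|^2)$ uniformly. For small $r$, all assumptions of Proposition 2 therefore hold with $\xi=\eta=V=0$. Then $\mathcal E\to0$, and (2) gives the result.

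**Theorem 4(2).** Take densities relative to $\gamma$. Bridge matching on a measure $H(X_0,X_1)\mathbb Q$ has the forward field
$$\varepsilon\nabla_y\log H_t(x,y)\big|_{y=x}.$$
Here $H_t$ is obtained by applying $q_t$ to the first variable of $H$ and $q_{1-t}$ to the second. The backward field is analogous.

For pretraining, $H=\pi_0\otimes\pi_1/q_1$. For the SB, $H=e^f\otimes e^g$. As $\varepsilon\to\infty$, we have $q_1=1+O(e^{-\varepsilon/2})$ in every $C^k$. By (3), both choices of $H$ equal $\pi_0\otimes\pi_1+O(e^{-\varepsilon/2})$ in every $C^k$. Their fields thus differ by $O(\varepsilon^{k+1}e^{-\varepsilon/2})$ in $C^k$.

By continuity of $\Phi^\dagger$, their least-norm parameters satisfy $|\theta^{\rm pre}-\theta^\star|\to0$. By Theorem 1(3), we may choose $\kappa,B,r$ independently of large $\varepsilon$. Fix $\varepsilon$ large enough that $|\theta^{\rm pre}-\theta^\star|\le r/4$.

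The mean pretraining gradient is $\Sigma(\theta-\theta^{\rm pre})$, where $\Sigma$ is bounded, positive and injective on $(\ker\Phi)^\perp$. Omit times near $1$ as in Appendix D. The gradient then has second moment at most $C(\log n+|\theta-\theta^{\rm pre}|^2)$ and bias at most $Cn^{-2}(1+|\theta-\theta^{\rm pre}|)$.

Since $\alpha^2n\log n\to0$, Grönwall's inequality bounds the second moments of the iterates. Unrolling the linear recursion for $n$ steps gives
$$\theta-\theta^{\rm pre}=-(I-\alpha\Sigma)^n\theta^{\rm pre}+o_P(1).$$
The first term tends to zero by the spectral theorem, because $\alpha n\to\infty$. Finetuning therefore starts within $r/2$ of $\theta^\star$ with probability tending to one. Apply (1) with $\xi=\eta=V=0$. ∎

## F Proof of Proposition 5

Write $x=(\zeta,y)\in\mathbb C\times\mathbb R^{200}$ and put
$$m(t)=(1-t)^2+t^2,\qquad a(t)=\frac{t-\frac12+i}{m(t)}.$$
Start with the unbounded field
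$$\phi(1,t,x)=\Big(a(t)\zeta,\ \frac{2t-1}{20}\,y\Big),\qquad\phi(0,t,x)=-\phi(1,1-t,x).$$
We will use
$$\int_0^1\frac{dt}m=\frac\pi2,\qquad\int_0^1\frac{2(t-\frac12)^2}m\,dt=1-\frac\pi4,\qquad\int_0^1m\,(2t-1)^2dt=\frac4{15}.$$

We show that both the finetuning and the pretraining gradients are negative at $\theta=1$. After multiplication by $\varepsilon$, they are integrals of Gaussian second moments and extend continuously to $\varepsilon=0$, where $v^\star=0$. The two directions contribute equally, by complex conjugation. It suffices to compute the forward contribution at $\varepsilon=0$.

**Finetuning.** Since $\int_0^1a=i\pi/2$, both directions generate the coupling $X_0=(\zeta,y)$, $X_1=(i\zeta,y)$. The first interpolated coordinate is $\zeta_t=(1-t+it)\zeta$, with $\mathbb E|\zeta_t|^2=2m(t)$. Its target is $(2t-1+i)\zeta_t/m(t)$. The remaining coordinates have target zero. The contribution is
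$$-\int_0^1\frac{2(t-\frac12)^2}m\,dt+\frac{200}{400}\int_0^1(2t-1)^2dt=\frac\pi4-\frac56<0 .$$

**Pretraining.** For independent endpoints, each coordinate of $X_t$ has variance $m(t)$. The conditional mean of the target is $(2t-1)X_t/m(t)$. The contribution is
$$2\int_0^1\frac{1-(t-\frac12)^2}m\,dt+\frac12\cdot\frac4{15}-\frac{10}3=\frac{5\pi}4-\frac{21}5<0 .$$

Both inequalities persist for small $\varepsilon>0$. For such an $\varepsilon$, compose $\phi$ with the projection of $x$ onto a ball of radius $R$. These fields are bounded and uniformly Lipschitz, and converge locally to $\phi$. By stability of Lipschitz SDEs and dominated convergence, both inequalities persist for large $R$.

The pretraining loss is a strictly convex quadratic in $\theta$, up to a term independent of $\theta$. Its minimiser therefore exceeds $1$. The finetuning velocity is strictly positive at $\theta=1$, so a solution starting above $1$ cannot reach it. ∎
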